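\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\price}{price}

\begin{document}
\title{The price of adaptation for confidence intervals for U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the mean of a bounded variable, one empirical Bernstein confidence
interval (CI) is, at every distribution, within a constant factor of the
shortest valid CI designed for that distribution. We determine what becomes
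of this principle for U-statistics. For kernels of order $m$, sample size $n$
and level $1-\delta$, the unavoidable worst-case loss has exact order
$[n/\log(1/\delta)]^{(m-1)/2}$. An explicit CI, obtained by chaining $m$
one-sided empirical Bernstein bounds, stays within this factor for every
bounded kernel and every distribution. Conversely, there is a fixed
$\{0,1\}$-valued kernel on which every valid CI loses this much. Our CI loses
only a constant for kernels of finite rank, whatever their degeneracy. For
$\{0,1\}$-valued kernels of order two we prove a dichotomy. Once the usual
normal-approximation width is allowed for, the worst loss over restrictions of
the sample space is at most of order $\sqrt{\log n}$ if the kernel has finite
Vapnik--Chervonenkis dimension, and is of order $\sqrt{n}$ otherwise.
\end{abstract}

\section{Introduction}

Suppose that $X_1,\dots,X_n$ are independent draws from an unknown
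distribution $F$ on a space $\X$, and that $h:\X^m\to\mathbb{R}$ is a known
bounded symmetric kernel. The classical estimator of
$\theta=\theta(F)=\E_Fh(X_1,\dots,X_m)$ is the U-statistic
\[
U_n=\binom{n}{m}^{-1}\sum_{i_1<\dots<i_m}h(X_{i_1},\dots,X_{i_m})
\]
of \citet{Halmos} and \citet{H48}. We call a possibly randomized confidence
interval (CI) $I$ \emph{honest} if $\Pr_Q(\theta(Q)\in I)\ge1-\delta$ for
every distribution $Q$ on $\X$. We write $t=\log(1/\delta)$ and $u=t/n$.

Honest CIs are usually derived from concentration inequalities. When
$h\in[0,1]$, the inequalities of \citet{H63} and \citet{Arcones} give, each
with probability at least $1-\delta$,
\begin{equation}\label{eq:classical}
|U_n-\theta|\le C(\sigma\sqrt{u}+u)\qquad\text{and}\qquad
|U_n-\theta|\le C(\varsigma\sqrt{u}+u),
\end{equation}
where $\sigma^2=\V_Fh$, $\varsigma^2=\V_F\E_F[h\mid X_1]$, and $C$ depends on
$m$. See \citet{RS} for recent work on this dependence. For $m=2$,
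\citet{GLZ} replaced the term $u$ by several norms of the kernel, and their
bound can be as small as $u^2$.

All of these bounds involve $F$. For $m=1$, \citet{Audibert} and \citet{MP09}
showed that the variance may be replaced by its sample version. \citet{Peel}
did the same for (\ref{eq:classical}). \citet{Nguyen}, whose article is our
starting point, obtained one-sided versions and tighter two-sided CIs, and
\citet{MP18} used an estimate of the variance of $U_n$ itself. Each of these
empirical CIs has radius at least of order $u$, whatever the kernel and the
data.

How far can this program be taken? To make the question precise, put
\[
\rad_F(I)=\inf\{r\ge0:\Pr\nolimits_F(I\subseteq[\theta-r,\theta+r])\ge1-\delta\},
\qquad r^*(F)=\inf_{I\text{ honest}}\rad_F(I).
\]
The \emph{oracle radius} $r^*(F)$ is what can be achieved by a statistician
who has guessed $F$ correctly, but whose CI must remain valid if the guess is
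wrong. Benchmarks of this kind are due to \citet{CLX}. The \emph{price of
adaptation} is
\[
\price(h)=\inf_{I\text{ honest}}\ \sup_F\ \frac{\rad_F(I)}{r^*(F)},
\]
with $0/0=1$. For $m=1$ the price is bounded, by the empirical Bernstein
inequality and a two-point argument; \citet{SR} give finer results in this
direction. For $m\ge2$ we know of no earlier study of it. The classical
obstruction to adaptive inference \citep{Low} does not settle the matter,
because the oracle has already paid for honesty.

We prove that, up to constants that depend only on $m$,
\begin{equation}\label{eq:main}
\sup_h\price(h)\asymp\left(\frac{n}{\log(1/\delta)}\right)^{(m-1)/2}.
\end{equation}
Thus adaptation is free for all kernels only when $m=1$. One explicit CI
attains the upper bound for all kernels, and one kernel attains the lower bound
for all $n$ and $\delta$. We also identify kernels for which the loss is small.
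Our CI is optimal up to a constant, at every $F$, for kernels of finite rank.
For $\{0,1\}$-valued kernels of order two, the dividing line is finiteness of
the Vapnik--Chervonenkis (VC) dimension.

Several earlier ideas enter the proofs. We treat independent blocks one at a
time, as is usual for decoupled U-statistics \citep{GLZ}, and we write a
standard deviation as a supremum over reweightings, as in \citet{DN}. Our main
lemma is a second moment argument that resembles the proof of the spread lemma
by \citet{MNSZ}. The lower bound uses the secret sharing scheme of
\citet{Shamir}. It is close in spirit to the gap between tolerant and ordinary
distribution testing \citep{CJKL}.

Section 2 contains the construction of the CI and the proof of
(\ref{eq:main}). Section 3 treats kernels of order two. Comparisons and
limitations are collected in Section 4.

\section{Main results}

\subsection{Technical preliminaries}

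We take $\X$ to be a standard Borel space and $h$ to be Borel, and we complete
all probability measures, so that the suprema below are measurable. We always
assume that $n\ge2m$ and $e^{-n}\le\delta\le1/16$, whence $2<t\le n$ and
$u\le1$. The letters $c$ and $C$ denote positive constants that depend only on
$m$. ``With high probability'' means with probability at least $1-\delta/L$,
where $L$ depends only on $m$ and is fixed large enough for the finitely many
union bounds that we take.

Let $\eps_x$ be the unit mass at $x$, let $\nu f=\int f\,\mathrm{d}\nu$, and
let $g\nu$ be the measure with density $g$ with respect to $\nu$. We write
$\|f\|_P$ for the $L^2(P)$ norm, and $\|f\|_\infty$ for the supremum of $|f|$
over the whole space. For a bounded function $\psi$ of $N$ variables and finite
signed measures $\nu_j$, put
$\psi[\nu_1,\dots,\nu_N]=\int\psi\,\mathrm{d}\nu_1\cdots\mathrm{d}\nu_N$. If
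$\psi$ is symmetric, its Hoeffding projections at $F$ are
\[
\psi_k(x_1,\dots,x_k)=\psi[\eps_{x_1}-F,\dots,\eps_{x_k}-F,F,\dots,F],
\qquad 0\le k\le N.
\]
Note that $\psi_k[\nu_1,\dots,\nu_k]=0$ whenever some $\nu_j$ equals $F$.

\begin{lem}[Hoeffding decomposition]\label{lem:hoeffding}
If the signed measures $\nu_1,\dots,\nu_N$ have total mass one, then
\[
\psi[\nu_1,\dots,\nu_N]=\sum_{S\subseteq\{1,\dots,N\}}\psi_{|S|}[\nu_j:j\in S].
\]
Moreover, $\E_F\psi^2=\sum_{k=0}^N\binom{N}{k}\|\psi_k\|_{F^k}^2$.
\end{lem}
\begin{proof}
Write $\nu_j=F+(\nu_j-F)$ and expand. When the $\nu_j$ are unit masses at
independent draws from $F$, the summands are orthogonal.
\end{proof}

The next lemma is our main tool. It says that a test of $F$ cannot reliably
detect extra mass planted on a typical sample from $F$, even if the weights are
chosen with full knowledge of that sample.

\begin{lem}[Planting]\label{lem:plant}
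Let $N\ge n$ and let $\psi:\X^N\to[0,1]$ be symmetric. There is a function
$\Psi\ge0$ on $\X^n$, with $\E_F\Psi\le\E_F\psi$, that has the following
property. For all $x\in\X^n$ and all $w\in[0,\infty)^n$ with $\sum_iw_i\le N$
and $\sum_iw_i^2\le\tau$, the distribution
$Q=F+N^{-1}\sum_iw_i(\eps_{x_i}-F)$ satisfies
\[
\E_Q(1-\psi)\ge e^{-2\tau}-e^{-N/4}-\sqrt{e^{\tau}\Psi(x)}.
\]
\end{lem}
\begin{proof}
Put $\Psi(x)=\sum_{S\subseteq\{1,\dots,n\}}\psi_{|S|}(x_S)^2$, where
$x_S=(x_i)_{i\in S}$. By Lemma \ref{lem:hoeffding},
\[
\E_F\Psi=\sum_k\binom{n}{k}\|\psi_k\|_{F^k}^2\le\E_F\psi^2\le\E_F\psi.
\]
Generate each of $N$ draws from $Q$ by first choosing a label. Label $i\ge1$
has probability $w_i/N$ and produces $x_i$. Label $0$ has the remaining
probability and produces a fresh draw from $F$. Let $T$ be the set of nonzero
labels that occur, and let $D$ be the event that none of them occurs twice.

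The probability of $D$ is nonincreasing in the number of draws. If that number
were Poisson with mean $2N$, the probability would be
$\prod_i(1+2w_i)e^{-2w_i}\ge e^{-2\tau}$. Such a Poisson variable is less than
$N$ with probability at most $(2/e)^N\le e^{-N/4}$. Hence
$\Pr(D)\ge e^{-2\tau}-e^{-N/4}$.

On $D$, the conditional expectation of $\psi$ given the labels is
$\sum_{S\subseteq T}\psi_{|S|}(x_S)$, by Lemma \ref{lem:hoeffding}. A union
bound over the positions of the labels gives
$\Pr(S\subseteq T)\le\prod_{i\in S}w_i$. By the Cauchy--Schwarz inequality,
\[
\E(\psi1_D)\le\sum_S|\psi_{|S|}(x_S)|\prod_{i\in S}w_i
\le\Big(\Psi(x)\prod_i(1+w_i^2)\Big)^{1/2}\le\sqrt{e^\tau\Psi(x)}.
\]
Finally, $\E_Q(1-\psi)\ge\Pr(D)-\E(\psi1_D)$.
\end{proof}

Take $m$ disjoint blocks of $b=\lfloor n/m\rfloor$ observations, and let
$\hat F_1,\dots,\hat F_m$ be their empirical distributions. We need three
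standard estimates.

\begin{lem}[Deviations of one block]\label{lem:dev}
Fix $j$. Each of the following holds with high probability.

(a) For a given bounded $f$ with $Ff=0$,
\[
|\hat F_jf|+\sqrt{u}\,\|f\|_{\hat F_j}\le C\left(\sqrt{u}\,\|f\|_F+u\|f\|_\infty\right).
\]

(b) For a given bounded $\kappa$ on $\X^2$ with $\kappa[F,\eps_y]=0$ for all
$y$, the function $f(y)=\kappa[\hat F_j,\eps_y]$ satisfies
\[
\|f\|_F\le C\Big(\frac{\|\kappa\|_{F^2}}{\sqrt n}
+\sqrt{u}\sup_{\|g\|_F,\|g'\|_F\le1}\kappa[gF,g'F]+u\sup_x\|\kappa(x,\cdot)\|_F\Big).
\]

(c) Let $\mathcal F$ be a Borel-parametrized class of bounded functions with
$Ff=0$. Suppose that $\mathcal F$ is a linear space of dimension at most $v$,
or that for any $2b$ points $y_i,y_i'$ the vectors
$d(f)=(f(y_i)-f(y_i'))_{i\le b}$ take at most $e^v$ values. Then
\[
|\hat F_jf|\le C\sqrt{(v+t)/n}\,\big(\|f\|_{\hat F_j}+\|f\|_F\big)
\quad\text{for all }f\in\mathcal F.
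\]
\end{lem}
\begin{proof}
Part (a) is Bernstein's inequality for $f$ and for $f^2$. Part (b) is
Bousquet's form of Talagrand's inequality \citep[Thm. 12.5]{BLM}. It is applied
to the functions $x\mapsto\kappa[\eps_x,g'F]$, with $g'$ in a countable dense
subset of the unit ball of $L^2(F)$, together with
$\E\|f\|_F^2=\|\kappa\|_{F^2}^2/b$.

For (c) we use the symmetrization of \citet{VC}. Let the $y_i$ form the block,
and let the $y_i'$ form an independent copy with empirical distribution
$\hat F'$. Exchanging $y_i$ and $y_i'$ at random multiplies the coordinates of
$d(f)$ by independent signs. Apply Hoeffding's inequality and a union bound,
either over the $e^v$ vectors or over a $1/2$-net of at most $5^v$ unit vectors
in the space of all $d(f)$. Outside an event of probability $\delta/(2L)$, we
obtain
\begin{equation}\label{eq:ghost}
\Big|\sum_id_i(f)\Big|\le\lambda\Big(\sum_id_i(f)^2\Big)^{1/2}
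\text{ for all }f\in\mathcal F,\qquad\lambda=C\sqrt{v+t}.
\end{equation}
Now fix a block for which some $f$ has
$\sqrt b\,|\hat F_jf|>(\lambda+1)(\|f\|_{\hat F_j}+2\|f\|_F)$. By Markov's
inequality, with probability at least $1/2$ the copy satisfies both
$\sqrt b\,|\hat F'f|\le2\|f\|_F$ and $\|f\|_{\hat F'}\le2\|f\|_F$, and then
(\ref{eq:ghost}) fails. Such blocks therefore have probability at most
$\delta/L$.
\end{proof}

\subsection{An empirical confidence interval of every order}

Put $s=\log(4m/\delta)/(b-1)$, so that $s\le Cu$. Consider the sets of signed
measures
\[
\B_j=\Big\{\hat F_j+\sqrt{2s}\,g\hat F_j+\tfrac73s\,(\eps_x-\eps_y):\
\hat F_jg=0,\ \|g\|_{\hat F_j}\le1,\ x,y\in\X\Big\}.
\]
The second summand reweights the block, and the third allows for mass at
unobserved points. Every member of $\B_j$ has total mass one, and
\[
\sup_{\nu\in\B_j}\nu f=\hat F_jf+\sqrt{2s}\,\|f-\hat F_jf\|_{\hat F_j}
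+\tfrac73s\,(\sup f-\inf f).
\]
The one-sided inequality of \citet[Thm. 4]{MP09} states precisely that, for
each fixed bounded $f$,
\begin{equation}\label{eq:mp}
\Pr\nolimits_F\Big(Ff>\sup_{\nu\in\B_j}\nu f\Big)\le\frac{\delta}{2m}.
\end{equation}
We define
\[
I_n=\Big[\inf h[\nu_1,\dots,\nu_m],\ \sup h[\nu_1,\dots,\nu_m]\Big],
\]
where both extremes are over $\B_1\times\dots\times\B_m$. This interval depends
only on $h$, $\delta$ and the data.

\begin{prop}\label{prop:honest}
Each endpoint of $I_n$ is a one-sided confidence bound of level $1-\delta/2$.
In particular, $I_n$ is honest.
\end{prop}
\begin{proof}
Let $M_j$ be the supremum of $h[\nu_1,\dots,\nu_j,F,\dots,F]$ over
$\B_1\times\dots\times\B_j$. Then $M_0=\theta$, and $M_m$ is the upper
endpoint. Condition on the first $j-1$ blocks and let $\eta>0$. Choose
$\nu_1,\dots,\nu_{j-1}$ such that
$f(x)=h[\nu_1,\dots,\nu_{j-1},\eps_x,F,\dots,F]$ has $Ff\ge M_{j-1}-\eta$.
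Since $M_j\ge\sup_{\nu\in\B_j}\nu f$, inequality (\ref{eq:mp}) shows that
$M_j<M_{j-1}-\eta$ with conditional probability at most $\delta/(2m)$. Let
$\eta\to0$ and sum over $j$ to obtain $\Pr_F(M_m<\theta)\le\delta/2$. For the
lower endpoint, replace $h$ by $-h$.
\end{proof}

\subsection{Comparison with the oracle}

Fix $F$. Let $\W$ be the random set that consists of the measures $u\eps_x$,
for $x\in\X$, and the signed measures $\sqrt u\,gP$, for
$P\in\{F,\hat F_1,\dots,\hat F_m\}$ and $\|g\|_P\le1$. Write
\[
\|f\|_\W=\sup_{\nu\in\W}|\nu f|
=\max\Big\{u\|f\|_\infty,\ \sqrt u\,\|f\|_F,\ \sqrt u\max_j\|f\|_{\hat F_j}\Big\}.
\]
We first show that the oracle must pay for all of these directions, including
those that depend on the data.

\begin{prop}\label{prop:oracle}
Let $r>r^*(F)$. With probability at least $1-\delta/2$ under $F$,
\[
|h_k[\nu_1,\dots,\nu_k]|\le Cr\qquad\text{for all }1\le k\le m\text{ and all }
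\nu_1,\dots,\nu_k\in\W.
\]
\end{prop}
\begin{proof}
\emph{Step 1: a test.} Take an honest $I$ with $\rad_F(I)<r$, and accept when
$I\subseteq[\theta-r,\theta+r]$. This test rejects $F$ with probability at most
$\delta$. By honesty, it accepts any $Q$ with $|\theta(Q)-\theta|>r$ with
probability at most $\delta$.

Put $\ell=64m^2+1$, $N=\ell n$ and $\tau=m^2t$. A majority vote over $\ell$
independent runs has both error probabilities at most
$2^\ell\delta^{\ell/2}\le\delta^{\ell/4}\le e^{-16\tau}$. Let
$\psi:\X^N\to[0,1]$ be its rejection probability, averaged over permutations of
its input. Then $\E_F\psi\le e^{-16\tau}$, and for every $Q$,
\begin{equation}\label{eq:accept}
\E_Q(1-\psi)>e^{-16\tau}\quad\Longrightarrow\quad|\theta(Q)-\theta|\le r.
\end{equation}
Take $\Psi$ from Lemma \ref{lem:plant}. By Markov's inequality,
$\Psi(X_1,\dots,X_n)\le e^{-8\tau}$ with probability at least
$1-e^{-8\tau}\ge1-\delta/2$. We fix such a sample for the rest of the proof.

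\emph{Step 2: distributions that are accepted.} Call a nonnegative measure
\emph{small} if it has one of the following forms:
\begin{itemize}
\item[(A)] $N^{-1}\sum_iw_i\eps_{X_i}$ with $\sum_iw_i^2\le t$;
\item[(B)] $fF$ with $\|f\|_F^2\le t/N$;
\item[(C)] any measure of mass at most $t/N$.
\end{itemize}
A small measure has mass at most $\ell^{-1/2}\le1/(2m)$. Write
$\bar\nu=\nu-\nu(\X)F$. Let $\nu=\nu_A+\nu_B+\nu_C$ be a sum of at most $m$
small measures, grouped by type, and put
\[
Q_1=F+\bar\nu_A,\qquad Q_2=Q_1+\bar\nu_B,\qquad Q_3=Q_2+\bar\nu_C.
\]
Each $Q_i$ is a distribution with $Q_i\ge F/2$. Let $a_i=\E_{Q_i}(1-\psi)$.
Since $N/4\ge16\tau$, Lemma \ref{lem:plant} gives
\[
a_1\ge e^{-2\tau}-e^{-16\tau}-e^{-7\tau/2}\ge e^{-3\tau}.
\]
Next, $\nu_B=fF$ with $\|f\|_F^2\le\tau/N$, and
$\mathrm{d}F/\mathrm{d}Q_2\le2$. Hence
\[
\int\Big(\frac{\mathrm{d}Q_1}{\mathrm{d}Q_2}\Big)^2\mathrm{d}Q_2
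=1+\int(f-Ff)^2\frac{\mathrm{d}F}{\mathrm{d}Q_2}\,\mathrm{d}F\le1+\frac{2\tau}{N}.
\]
The Cauchy--Schwarz inequality yields $a_1^2\le e^{2\tau}a_2$, so that
$a_2\ge e^{-8\tau}$. Finally, $Q_3\ge(1-2mt/N)Q_2$, and therefore
$a_3\ge e^{-4mt}a_2\ge e^{-12\tau}$. By (\ref{eq:accept}) and Lemma
\ref{lem:hoeffding},
\begin{equation}\label{eq:poly}
\Big|\sum_{j=1}^m\binom{m}{j}h_j[\nu,\dots,\nu]\Big|=|\theta(Q_3)-\theta|\le r.
\end{equation}

\emph{Step 3: polarization.} Let $\nu_1,\dots,\nu_k$ be small, and take
$\nu=\sum_iz_i\nu_i$ with $z\in[0,1]^k$. The sum in (\ref{eq:poly}) is then a
polynomial in $z$, of degree at most $m$, that is bounded by $r$ on the cube.
Its coefficients are thus bounded by $Cr$. The coefficient of $z_1\cdots z_k$
is $k!\binom{m}{k}h_k[\nu_1,\dots,\nu_k]$, which proves the claim for small
measures.

It remains to note that each member of $\W$ is a bounded multiple of a
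difference of two small measures. Indeed, $u=\ell t/N$, and
$\sqrt u\,g\hat F_j=N^{-1}\sum_iw_i\eps_{X_i}$ for real weights with
$\sum_iw_i^2\le N^2u/b\le2m\ell^2t$. Multilinearity completes the proof.
\end{proof}

The \emph{rank} $\rho\le\infty$ of $h$ is the dimension of the span of its
sections $x\mapsto h(x,x_2,\dots,x_m)$.

\begin{prop}\label{prop:upper}
For every bounded kernel and every $F$,
\begin{equation}\label{eq:upper}
\rad_F(I_n)\le C\Big(1+\frac{\min\{\rho,n\}}{t}\Big)^{(m-1)/2}r^*(F).
\end{equation}
\end{prop}
\begin{proof}
Let $r>r^*(F)$ and work on the event of Proposition \ref{prop:oracle}. Suppose
that $K\ge1$ is such that
\begin{equation}\label{eq:K}
|\hat F_jf|\le K\|f\|_\W
\end{equation}
for all $j$ and all functions $f(x)=h_k[\eps_x,\mu_2,\dots,\mu_k]$, where the
$\mu_i$ are finite signed measures. By the Cauchy--Schwarz inequality, we may
always take $K=u^{-1/2}$. If $\rho<\infty$, these functions lie in the span of
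the $F$-centered sections of $h$. Lemma \ref{lem:dev}(c) then allows
$K=C\sqrt{1+\rho/t}$, with high probability.

Let $A_p$ be the supremum of $|h_k[\mu_1,\dots,\mu_k]|$ over $1\le k\le m$ and
over lists in which $p$ entries are among $\hat F_1,\dots,\hat F_m$ and the
others are in $\W$. We have $A_0\le Cr$, and (\ref{eq:K}) gives
$A_p\le KA_{p-1}$. Thus $A_p\le CK^{m-1}r$ for $p\le m-1$.

For $\nu_j\in\B_j$, Lemma \ref{lem:hoeffding} gives
\begin{equation}\label{eq:expand}
h[\nu_1,\dots,\nu_m]-\theta=\sum_{S\ne\emptyset}h_{|S|}[\nu_j:j\in S].
\end{equation}
Each $\nu_j$ is $\hat F_j$ plus three bounded multiples of members of $\W$.
After expanding, every term in (\ref{eq:expand}) is at most $CK^{m-1}r$ in
absolute value, except possibly $h_m[\hat F_1,\dots,\hat F_m]$. This term
equals $\hat F_mf$, where $f(x)=h_m[\hat F_1,\dots,\hat F_{m-1},\eps_x]$ is
centered and independent of the last block. By Lemma \ref{lem:dev}(a),
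$|\hat F_mf|\le C\|f\|_\W\le CA_{m-1}$ with high probability. The exceptional
events have total probability at most $\delta$, and we let $r$ decrease to
$r^*(F)$.
\end{proof}

\subsection{A kernel that prevents adaptation}

Let $m\ge2$, let $v\ge1$ be an integer, and let $q>v$ be a prime. Let $\M$ be
the set of monic polynomials of degree $v$ over the field $\mathbb F_q$. For any
polynomial $p$, let $G_p\subseteq\mathbb F_q^2$ be its graph. The sample space
is the disjoint union
\[
\X_{v,q}=\{\star\}\cup\mathbb F_q^2\cup\M.
\]
Define $H_{v,q}$ to be $1$ if one argument is a polynomial $\gamma\in\M$ and
the other $m-1$ are points of $G_\gamma$, and to be $0$ otherwise. Its
parameter is
\begin{equation}\label{eq:thetaH}
\theta(Q)=m\sum_{\gamma\in\M}Q\{\gamma\}\,Q(G_\gamma)^{m-1}.
\end{equation}
Any $v$ points on a curve of degree less than $v$ also lie on a member of $\M$,
which could carry unobserved mass. The oracle knows the curve, and can verify
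that this fit is an accident. A CI that does not know the curve cannot.

\begin{prop}\label{prop:lower}
Let $t\le v\le n$ and $q\ge n^2/\delta$. For every honest CI $I$ for the kernel
$H_{v,q}$, there is an $F$ with $\V_FU_n=0$ such that
\[
r^*(F)\le Cu\Big(\frac{\sqrt{vt}}{n}\Big)^{m-1}\qquad\text{and}\qquad
\rad_F(I)\ge cu\Big(\frac{v}{n}\Big)^{m-1}.
\]
In particular, $\price(H_{v,q})\ge c(v/t)^{(m-1)/2}$.
\end{prop}
\begin{proof}
Put $\beta=1$ if $v=n$, and $\beta=v/(8n)$ otherwise. For any polynomial $p$,
let $F_p$ spread mass $\beta$ uniformly over $G_p$ and place mass $1-\beta$ at
$\star$. Then $\theta(F_p)=0$, and $U_n=0$ almost surely under $F_p$.

\emph{Step 1: the oracle.} Fix $p$ of degree less than $v$. Let $E$ be the
event that all observations lie in $\{\star\}\cup G_p$ and that no point of
$\mathbb F_q^2$ is observed twice. Then
$\Pr_{F_p}(E)\ge1-n^2/q\ge1-\delta$.

Consider any $Q$ with $\Pr_Q(E)>\delta$. Its mass outside $\{\star\}\cup G_p$
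is at most $u$. For $z\in\mathbb F_q^2$, let $N_z$ be the number of
observations at $z$, and put $y_z=(n-1)Q\{z\}$. The inequality of
\citet{Mallows} for multinomial counts gives
\[
\delta<\Pr\nolimits_Q(N_z\le1\text{ for all }z)\le\prod_z\Pr\nolimits_Q(N_z\le1)
\le\prod_z(1+y_z)e^{-y_z}.
\]
Since $y-\log(1+y)\ge\min\{y,y^2\}/4$, we have
$\sum_z\min\{y_z,y_z^2\}\le4t$. Separating the terms with $y_z>1$ from the
others, and using $t\le v$, we obtain
\begin{equation}\label{eq:atoms}
\sum_zQ\{z\}^2\le80u^2,\qquad
Q(S)\le\frac{4t+\sqrt{4tv}}{n-1}\le\frac{12\sqrt{vt}}{n}
\end{equation}
for every $S\subseteq\mathbb F_q^2$ with $|S|\le v$.

For $\gamma\in\M$, the polynomial $\gamma-p$ has degree exactly $v$, so that
$|G_\gamma\cap G_p|\le v$. Hence $Q(G_\gamma)\le13\sqrt{vt}/n$. As
$Q(\M)\le u$, equation (\ref{eq:thetaH}) yields
\[
0\le\theta(Q)\le r_0:=mu\big(13\sqrt{vt}/n\big)^{m-1}.
\]
The interval that equals $[0,r_0]$ on $E$ and $[0,1]$ otherwise is therefore
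honest, and $r^*(F_p)\le r_0$.

\emph{Step 2: an arbitrary honest CI.} Put $\alpha=1-e^{-u/2}$, so that
$u/3\le\alpha\le1/2$ and $(1-\alpha)^n=\sqrt\delta$. For $\gamma\in\M$, the
distribution $Q_\gamma=(1-\alpha)F_\gamma+\alpha\eps_\gamma$ has parameter
\[
\theta_1:=m\alpha\,[(1-\alpha)\beta]^{m-1}\ge cu(v/n)^{m-1}.
\]
Since $Q_\gamma^n\ge\sqrt\delta\,F_\gamma^n$, honesty at $Q_\gamma$ implies that
$\Pr_{F_\gamma}(\sup I<\theta_1)\le\sqrt\delta\le1/4$.

Compare two experiments. In the first we sample from $F_\gamma$, with $\gamma$
uniform on $\M$. In the second we sample from $F_p$, with $p$ uniform among the
polynomials of degree less than $v$. The positions of the stars and the
abscissae of the other observations have the same law in both. If there are at
most $v$ distinct abscissae, then, by Lagrange interpolation, the ordinates at
these abscissae are independent and uniform in both experiments. There are more
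than $v$ with probability at most $1/8$. This is trivial if $v=n$, and follows
from Markov's inequality otherwise.

The two laws of the sample are thus within $1/8$ in total variation. Hence some
$p$ of degree less than $v$ satisfies
\begin{equation}\label{eq:forced}
\Pr\nolimits_{F_p}(\sup I\ge\theta_1)\ge5/8,
\end{equation}
and so $\rad_{F_p}(I)\ge\theta_1$.
\end{proof}

A single kernel serves for all $n$ and $\delta$. Let $H$ be defined on the
countable disjoint union of all the spaces $\X_{v,q}$. It equals $H_{v,q}$ on
each component, and $0$ when its arguments are not all in one component. Apply
the preceding proof in a component with $v=n$ and $q\ge n^2/\delta$. Step 2 is
unchanged. In Step 1, the other components have total $Q$-mass at most $u$, and
they add at most $u^m\le r_0$ to $\theta(Q)$. Together with Propositions
\ref{prop:honest} and \ref{prop:upper}, this proves our main theorem.

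\begin{thm}\label{thm:main}
For every bounded symmetric kernel of order $m$, the interval $I_n$ is honest
and satisfies (\ref{eq:upper}) at every $F$. For every $m\ge2$, there is a
$\{0,1\}$-valued kernel $H$ on a countable space such that, for all $n\ge2m$
and all $e^{-n}\le\delta\le1/16$,
\[
c\left(\frac{n}{\log(1/\delta)}\right)^{(m-1)/2}\le\price(H)\le\sup_h\price(h)
\le C\left(\frac{n}{\log(1/\delta)}\right)^{(m-1)/2}.
\]
\end{thm}

\section{Empirical confidence intervals for kernels of order two}

Let $m=2$. The kernel $H$ is difficult because its sections can fit the whole
sample. We now show that overfitting of this kind is the only source of a large
loss, relative to the benchmark
\[
\bar r(F)=r^*(F)+\sqrt{t\,\V_FU_n}.
\]
The added term is, up to a constant, the radius suggested by the normal
approximation with the exact variance of $U_n$. Let $\Pi$ be the largest number
of distinct vectors $(h(x,y_1),\dots,h(x,y_n))$, $x\in\X$, over all choices of
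$y_1,\dots,y_n$.

\begin{prop}\label{prop:two}
For every bounded kernel of order two with $\Pi<\infty$, and every $F$,
\[
\rad_F(I_n)\le C\sqrt{1+\frac{\log\Pi}{t}}\;r^*(F)+C\sqrt{t\,\V_FU_n}.
\]
\end{prop}
\begin{proof}
Let $r>r^*(F)$ and work on the event of Proposition \ref{prop:oracle}. For
$\nu_j\in\B_j$,
\begin{align*}
h[\nu_1,\nu_2]-\theta={}&\nu_1h_1+\nu_2h_1+h_2[\nu_1-\hat F_1,\nu_2-\hat F_2]\\
&+h_2[\hat F_1,\nu_2]+h_2[\nu_1,\hat F_2]-h_2[\hat F_1,\hat F_2].
\end{align*}
With high probability, the terms in the first line are bounded by $Cr$, by
Lemma \ref{lem:dev}(a) and Proposition \ref{prop:oracle}. By symmetry, and
because $\hat F_2\in\B_2$, it suffices to bound $\sup_{\nu\in\B_2}|\nu f|$ for
$f(y)=h_2[\hat F_1,\eps_y]$. Conditionally on the first block, Lemma
\ref{lem:dev}(a) bounds this supremum by $C(\sqrt u\,\|f\|_F+u\|f\|_\infty)$,
with high probability.

Apply Lemma \ref{lem:dev}(b) with $\kappa=h_2$ and multiply by $\sqrt u$. The
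last two terms become suprema of $h_2$ over pairs of members of $\W$. Since
$\V_FU_n\ge2\|h_2\|_{F^2}^2/n^2$, we obtain, with high probability,
\[
\sqrt u\,\|f\|_F\le C\big(\sqrt{t\,\V_FU_n}+r\big).
\]
Next, $h_2(x,y)-h_2(x,y')=h(x,y)-h(x,y')-h_1(y)+h_1(y')$. Lemma
\ref{lem:dev}(c) therefore applies to the class of functions $h_2(x,\cdot)$,
with $v=\log\Pi$. With high probability,
\[
u\|f\|_\infty=u\sup_x|\hat F_1h_2(x,\cdot)|
\le C\sqrt{1+\frac{\log\Pi}{t}}\ \sup_xu\|h_2(x,\cdot)\|_\W
\le C\sqrt{1+\frac{\log\Pi}{t}}\;r.
\]
We conclude by letting $r$ decrease to $r^*(F)$.
\end{proof}

Suppose now that $h$ takes values in $\{0,1\}$. Its VC dimension is that of the
family of sets $\{y:h(x,y)=1\}$, $x\in\X$. Knowledge that the data lie in a
Borel set $\mathbb Y\subseteq\X$ helps both the statistician and the oracle, so
we consider all such restrictions. Put
\[
\Gamma(h)=\sup_{\mathbb Y}\ \inf_{I\text{ honest}}\ \sup_F\
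\frac{\rad_F(I)}{\bar r(F)},
\]
where honesty, $F$ and $\bar r$ all refer to the sample space $\mathbb Y$.

\begin{thm}\label{thm:vc}
Let $h$ be a $\{0,1\}$-valued symmetric kernel of order two, with VC dimension
$v$. If $v<\infty$, then $\Gamma(h)\le C\sqrt{1+v\log(n)/t}$. If $v=\infty$,
then
\[
c\sqrt{n/t}\le\Gamma(h)\le C\sqrt{n/t}.
\]
The constants are universal, and both upper bounds are attained by $I_n$.
\end{thm}
\begin{proof}
If $v<\infty$, then $\Pi\le(n+1)^v$ on every $\mathbb Y$, by the Sauer--Shelah
lemma, and Proposition \ref{prop:two} applies. The other upper bound follows
from Theorem \ref{thm:main}.

Let $v=\infty$, and let $q\ge n^2/\delta$ be prime. By Ramsey's theorem, a
sufficiently large shattered set has a subset $A$ of size $q^2$ such that $h$ is
constant on pairs of distinct points of $A$. Replacing $h$ by $1-h$ changes
neither $\Gamma(h)$ nor the shattered sets, so we may take this constant to be
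$0$. Identify $A$ with $\mathbb F_q^2$. For each monic polynomial $\gamma$ of
degree $n$, choose $x_\gamma\in\X$ such that $h(x_\gamma,\cdot)$ is the
indicator of $G_\gamma$ on $A$. These points are distinct, and they lie outside
$A$ because $|G_\gamma|\ge2$. Identify them with $\M$, and put
$\mathbb Y=A\cup\M$.

On $\mathbb Y$ we have $h\ge H_{n,q}$, with equality except possibly on the
diagonal of $A\times A$ and on $\M\times\M$. We repeat the proof of Proposition
\ref{prop:lower} with degree $n$, in which case $\beta=1$ and $\star$ is not
used. In Step 1, the parameter $\theta(Q)$ increases by at most
$\sum_zQ\{z\}^2+Q(\M)^2\le81u^2$, by (\ref{eq:atoms}). Hence
$r^*(F_p)\le Cu^{3/2}$. In Step 2 we have $\theta(Q_\gamma)\ge\theta_1\ge cu$,
so that (\ref{eq:forced}) still holds for some $p$.

Finally, $\theta(F_p)\le1/q$ and $\V_{F_p}U_n\le1/q$. For large $q$, we thus have
$\bar r(F_p)\le Cu^{3/2}$ and $\rad_{F_p}(I)\ge\theta_1/2$. The ratio is at
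least $cu^{-1/2}$.
\end{proof}

\section{Concluding remarks}

\begin{rem}
Up to a constant, $I_n$ always matches the bounds (\ref{eq:classical}), on which
the CIs of \citet{Peel} and \citet{Nguyen} are based. That is,
$\rad_F(I_n)\le C(\varsigma\sqrt u+u)$ whenever $h\in[0,1]$. Indeed, Lemma
\ref{lem:dev}(a) handles the terms of (\ref{eq:expand}) with $|S|=1$. The three
summands of a member of $\B_j$ have total variation at most $1$, $C\sqrt u$ and
$Cu$. After expanding, the other terms are therefore at most $Cu$, unless all
their arguments but one are block empirical distributions. In that case, let $f$
be the resulting function of the remaining argument. Lemma \ref{lem:dev}(b)
gives $\|f\|_F\le C\sqrt u$, and Lemma \ref{lem:dev}(a) then bounds the term by
$Cu$.
\end{rem}

\begin{rem}
The gain over the earlier CIs can be a factor of order $n/t$. Take the collision
kernel $h(x,y)=1\{x=y\}$ and a sample without ties. At most four points
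contribute to $h[\nu_1,\nu_2]=\sum_x\nu_1\{x\}\nu_2\{x\}$, and every atom has
size at most $Cu$. Thus $I_n\subseteq[-Cu^2,Cu^2]$, whereas the CIs of
\citet{Peel}, \citet{MP18} and \citet{Nguyen} have radius at least of order $u$.
\end{rem}

\begin{rem}
Polynomial kernels on bounded subsets of $\mathbb R^d$ have finite rank, as do
all kernels on a finite alphabet. For variances, covariances, cumulants and
minors of covariance matrices, (\ref{eq:upper}) shows that $I_n$ is within a
constant factor of the oracle, uniformly in $F$, $n$ and $\delta$. This includes
distributions at which the kernel is degenerate or nearly so. The variance
kernel $(x-y)^2/2$, studied by \citet{Nguyen}, has rank at most three, so the
factor is universal in that case. Kendall's kernel has $\Pi\le(2n+1)^2$ and the
collision kernel has $\Pi\le n+1$, so both are covered by Proposition
\ref{prop:two}.
\end{rem}

\begin{rem}
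The dependence on $v$ in Theorem \ref{thm:vc} is sharp apart from the
logarithm, by Proposition \ref{prop:lower}, because $H_{v,q}$ has VC dimension
at most $v$ when $m=2$. To see this, note that its nonempty sections are graphs
$G_\gamma$ and affine hyperplanes of $\M\cong\mathbb F_q^v$. Among any $v+1$
elements of a section, there is one that belongs to every section containing the
other $v$. We do not know whether the logarithm can be removed.
\end{rem}

\begin{rem}
Unlike (\ref{eq:classical}), the inequality of \citet{GLZ} has no general
empirical version. Combined with Bernstein's inequality, it bounds
$|U_n-\theta|$, with probability at least $1-\delta$, by a constant multiple of
\[
\sqrt{t\,\V_FU_n}+u\|h_1\|_\infty+u\|h_2\|_{\mathrm{op}}
+u^{3/2}\sup_x\|h_2(x,\cdot)\|_F+u^2\|h_2\|_\infty,
\]
where the operator norm is taken on $L^2(F)$. For the kernel $H_{n,q}$ and
$F=F_p$, with $p$ of degree less than $n$, the first four terms tend to zero as
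$q\to\infty$. The bound is then at most $Cu^2$. Yet every honest CI has radius
at least $cu$ at one of these distributions. The proof of (\ref{eq:forced}) uses
only the upper endpoint, so the obstruction also applies to one-sided CIs.
\end{rem}

\begin{rem}
The coverage of $I_n$ holds with the explicit constants in its definition, but
we have not optimized the constants in the bounds on its radius. For a fixed
nondegenerate problem, the use of blocks costs a factor of about $\sqrt m$ in the
leading term, relative to \citet{MP18}. Evaluating $I_n$ also requires
maximizing over unobserved points of $\X$, and we make no claim that this can be
done efficiently for a general kernel. The lower bounds hold for all CIs,
regardless of their computational cost.
\end{rem}

\end{document}
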